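# Uniform and Pointwise Posterior Consistency of Dirichlet Process Mixtures on Manifolds with Applications to Planar Shapes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bhattacharya & Dunson (2010) showed that kernel mixture priors on compact spaces give positive probability to every uniform neighbourhood of a continuous density. This article shows that the posterior probability of such a neighbourhood of the true density tends to one. The result holds for Dirichlet process location mixtures of locally Gaussian kernels on a compact Riemannian manifold, when the base measure is bounded below and the bandwidth prior has zero in its support. No positivity, modulus of continuity or tail condition on the bandwidth prior is needed. If the true density has only finite entropy, the posterior is consistent at each of its Lebesgue points. Large support alone does not give these conclusions. For a Pitman–Yor prior with positive discount, a base measure comparable to volume and enough prior mass at small bandwidths, uniform consistency fails at a dense $G_\delta$ set of positive continuous densities. Both results apply to complex Watson mixtures with a gamma prior on the precision, on every planar shape space.

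*Some key words:* Dirichlet process mixture; Kullback–Leibler property; Lebesgue point; Pitman–Yor process; Planar shape space; Posterior consistency; Riemannian manifold; Supremum norm.

## 1. INTRODUCTION

Density estimates on manifolds are often used through their values at individual points. A discriminant analysis of shapes, for example, reports a ratio of two estimated densities at the shape to be classified. Neither weak nor $L^1$ consistency controls that ratio at a given shape, and neither excludes spurious peaks or holes in the estimate. We study convergence in the supremum norm and at specified points.

Bhattacharya & Dunson (2010) introduced a general class of kernel mixture priors on compact metric spaces. Their main theorem places every continuous density in the $L^\infty$ support of the prior. Through Schwartz (1965), it gives weak posterior consistency at positive continuous densities. Bhattacharya & Dunson (2012) obtained $L^1$ consistency at these densities under a tail condition on the bandwidth prior. Binette & Guillotte (2019) proved $L^1$ consistency at all bounded densities for priors built from finite-dimensional sieves, and Castillo et al. (2014) obtained rates for Gaussian process priors on manifolds. For normal mixtures on the line, Bariletto & Walker (2026) removed several prior restrictions from Hellinger consistency theorems by showing that the posterior itself excludes very small bandwidths.

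Less is known in the supremum norm. Giné & Nickl (2011) and Castillo (2014) give rates at Hölder densities for priors such as random series and histograms. Scricciolo (2014) treats Dirichlet and Pitman–Yor mixtures on the line when the true density is sufficiently smooth. Ho & Walker (2022) deduce uniform from weak consistency under Fourier-analytic smoothness conditions and, for normal mixtures, a condition on the bandwidth prior. We know of no result for Dirichlet process mixtures with an unrestricted bandwidth prior that covers every continuous density, even on the circle.

Theorem 1 gives such a result. It turns the prior statement of Bhattacharya & Dunson (2010) into posterior concentration, in the same norm and under the same assumption on the true density. It also applies locally to discontinuous and unbounded densities of finite entropy. It requires more of the model than their support theorem does: the space is a manifold, the kernel is locally Gaussian, and the mixing prior is a Dirichlet process. Their planar shape model meets these requirements. Theorem 2 shows that some restriction on the mixing prior is unavoidable. We consider location mixtures only, and we do not give contraction rates.

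The proof of Theorem 1 has three parts. First, the posterior forces the bandwidth $h$ to satisfy $nh^d/\log n\to\infty$ in dimension $d$, which is the classical condition for uniform consistency of kernel estimators (Bertrand-Retali, 1978). Second, posterior draws approximately satisfy the optimality conditions of the nonparametric maximum likelihood estimator (Lindsay, 1983). Third, after magnification by $1/h$ these conditions become exact relations on $\mathbb R^d$, whose only solution is constant. Rescaling followed by a Liouville theorem is a standard method for elliptic equations (Gidas & Spruck, 1981). Local perturbations of the mixing distribution, and the resulting boundary terms, also appear in the analysis of one-dimensional maximum likelihood estimators by Han et al. (2026).

## 2. KULLBACK–LEIBLER SUPPORT ON COMPACT METRIC SPACES

Let $M$ be a compact metric space with a finite Borel measure $\lambda$. For $\mu\in M$ and $h>0$, let $K_h(\cdot,\mu)$ be a probability density with respect to $\lambda$. A prior $\Pi$ on $(P,h)$, where $P$ is a probability measure on $M$, induces a prior on the density

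$$
f(x)=f_{P,h}(x)=\int_M K_h(x,\mu)\,P(d\mu). \tag{1}
$$

Theorem 1 of Bhattacharya & Dunson (2010) assumes that

(a) $K_h(x,\mu)$ is continuous in $(x,\mu,h)$ for all sufficiently small $h$;

(b) $\int K_h(\cdot,\mu)\tau(\mu)\lambda(d\mu)\to\tau$ uniformly as $h\to0$, for every continuous $\tau$;

(c) $(F_0,h)$ is in the weak support of $\Pi$ for arbitrarily small values of $h$, where $F_0$ is the distribution with density $f_0$.

It states that, if $f_0$ is continuous, then

$$
\Pi(\|f-f_0\|_\infty<\epsilon)>0\quad\text{for every }\epsilon>0. \tag{2}
$$

We say that $f_0$ has finite entropy if $\int f_0\log^+ f_0\,d\lambda<\infty$. It is in the Kullback–Leibler support of $\Pi$ if $\Pi\{\int f_0\log(f_0/f)\,d\lambda<\epsilon\}>0$ for every $\epsilon>0$. A standard truncation removes both continuity and positivity from the Kullback–Leibler corollary of (2).

**PROPOSITION 1.** *Suppose that (a) and (b) hold, and that (c) holds for every positive continuous density. Then every density of finite entropy is in the Kullback–Leibler support of $\Pi$. If each $K_h$ is bounded, the support contains no other density.*

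All proofs are in the Appendix.

## 3. DENSITY ESTIMATION ON COMPACT MANIFOLDS

### 3.1. Assumptions

From now on, $M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. We write $\rho$ for the geodesic distance, $\lambda$ for the volume and $B(x,r)$ for an open ball. The letters $c$ and $C$ denote positive constants that may change from line to line. We make three assumptions about the kernel.

**ASSUMPTION 1.** The kernel is positive and continuous in $(x,\mu,h)$. For each $h_0>0$, the family $\{K_h(\cdot,\mu):\mu\in M,\ h\ge h_0\}$ is equicontinuous.

**ASSUMPTION 2.** For $h\le1$ and $x,\mu\in M$,
$$
ch^{-d}\exp\{-C\rho^2(x,\mu)/h^2\}\le K_h(x,\mu)\le Ch^{-d}\exp\{-c\rho^2(x,\mu)/h^2\}.
$$

**ASSUMPTION 3.** As $h\to0$,
$$
\sup_{x,\mu\in M}\big|h^dK_h(x,\mu)-(2\pi)^{-d/2}\exp\{-\rho^2(x,\mu)/(2h^2)\}\big|\to0 .
$$

We call such kernels locally Gaussian. Integration in normal coordinates shows that they satisfy (b). On any $M$, one example is $\exp\{-\rho^2(x,\mu)/(2h^2)\}$ normalized in $x$. Here $\rho$ may be replaced by the chordal distance of an isometric embedding, since that distance is comparable to $\rho$ and their ratio tends to one at short range. On spheres this gives the von Mises–Fisher kernel.

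**ASSUMPTION 4.** Under the prior, $P$ and $h$ are independent. The measure $P$ is a Dirichlet process $\mathrm{DP}(\omega P_0)$, with $\omega>0$ and $P_0\ge c\lambda$, and $\Pi(h<r)>0$ for every $r>0$.

This prior satisfies (c) for every density, so Proposition 1 applies.

### 3.2. Uniform and pointwise consistency

Let $X_1,X_2,\ldots$ be independent with density $f_0$, and write $\Pi_n=\Pi(\cdot\mid X_1,\ldots,X_n)$. Fix a version of $f_0$. A nonempty set $E\subseteq M$ is a *uniform Lebesgue set* if $f_0$ is bounded on $E$ and

$$
\lim_{r\to0}\ \sup_{m\in E}\ r^{-d}\int_{B(m,r)}|f_0(x)-f_0(m)|\,\lambda(dx)=0. \tag{3}
$$

Examples are a single Lebesgue point, a compact set of continuity points, and $M$ itself when $f_0$ is continuous.

**THEOREM 1.** *Suppose that Assumptions 1–4 hold, that $f_0$ has finite entropy and that $E$ is a uniform Lebesgue set. Then, for all $\epsilon>0$ and $b>0$,*
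$$
n^b\,\Pi_n\Big\{\sup_{m\in E}|f(m)-f_0(m)|>\epsilon\Big\}\to0\quad\text{almost surely}.
$$
*In particular, for every continuous density $f_0$ and every $\epsilon>0$,*
$$
\Pi_n(\|f-f_0\|_\infty<\epsilon)\to1\quad\text{almost surely}. \tag{4}
$$

Thus jumps and poles elsewhere on $M$ do not disturb inference at a continuity point, provided the entropy is finite, although one bandwidth is shared by the whole manifold. The proof also bounds posterior draws by the maximal function of $f_0$, which gives consistency in the remaining $L^p$ norms.

**COROLLARY 1.** *Suppose that Assumptions 1–4 hold. If $1<p<\infty$ and $f_0\in L^p$, or if $p=1$ and $f_0$ has finite entropy, then $\Pi_n(\|f-f_0\|_p>\epsilon)\to0$ almost surely for every $\epsilon>0$.*

### 3.3. Pitman–Yor priors

The Pitman–Yor process with discount $\alpha\in[0,1)$, concentration $\omega>-\alpha$ and base distribution $P_0$ is the Dirichlet process when $\alpha=0$. It has full weak support whenever $P_0$ has full support, so (2) holds for every discount. The same is not true of (4). Let $\mathcal C$ be the set of positive continuous densities with the supremum metric, and let $\mathbb E_{f_0}$ denote expectation over the sample.

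**THEOREM 2.** *Suppose that Assumptions 1–3 hold. Let $P$ be a Pitman–Yor process with $0<\alpha<1$, $\omega>-\alpha$ and $c\lambda\le P_0\le C\lambda$. Let $h$ be independent of $P$, with $\Pi(r\le h\le2r)\ge\exp(-Cr^{-d})$ for all small $r$. Then there is a dense $G_\delta$ subset of $\mathcal C$ on which*
$$
\liminf_{n\to\infty}\mathbb E_{f_0}\,\Pi_n\big(H^{-1}\le f\le H\text{ on }M\big)=0\quad\text{for every }H>1 .
$$
*At each $f_0$ in this subset, (4) fails for small $\epsilon$, even in probability.*

The use of Baire category to express inconsistency follows Freedman (1965). The two theorems differ because of a logarithm. Spreading mass over $N$ small cells has prior probability at least $e^{-CN}$ under a positive discount, so the posterior can select a bandwidth with a bounded number of observations per cell. The Dirichlet process penalizes each additional cluster by a further logarithmic factor, and this prevents such a choice.

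## 4. DENSITY ESTIMATION ON THE PLANAR SHAPE SPACE

The space $\Sigma_2^k$ of similarity shapes of $k\ge3$ planar landmarks consists of the orbits $[z]=\{e^{i\theta}z:\theta\in\mathbb R\}$ of unit vectors $z\in\mathbb C^{k-1}$ (Kendall, 1984). It has dimension $d=2k-4$ and distance $\rho([z],[\nu])=\arccos|z^*\nu|\le\pi/2$. By Bhattacharya & Dunson (2010, §3.4), the complex Watson density with location $\mu$ and scale $\sigma$ is

$$
\frac{\exp\{-\sin^2\rho(x,\mu)/\sigma\}}{(\pi\sigma)^{k-2}\,c_1(\sigma)},\qquad
c_1(\sigma)=1-e^{-1/\sigma}\sum_{j=0}^{k-3}\frac{\sigma^{-j}}{j!}. \tag{5}
$$

**PROPOSITION 2.** *With $\sigma=2h^2$, the kernel (5) satisfies Assumptions 1–3.*

For computation, Bhattacharya & Dunson (2010) take $P\sim\mathrm{DP}(\omega P_0)$ with a complex Watson $P_0$, and independently $\sigma^{-1}\sim\mathrm{Ga}(a_0,b_0)$. They estimate the density by its posterior mean.

**COROLLARY 2.** *Under this prior, for any fixed hyperparameters, any $k\ge3$ and any continuous density $f_0$ on $\Sigma_2^k$,*
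$$
\int\|f-f_0\|_\infty\,d\Pi_n\to0\quad\text{almost surely}.
$$
*Hence the posterior mean converges uniformly to $f_0$ almost surely. If the Dirichlet process is replaced by a Pitman–Yor process with positive discount, the conclusion of Theorem 2 holds instead.*

Consider discriminant analysis with fixed class probabilities, continuous class densities and a separate Dirichlet process mixture for each class. As all class sample sizes grow, (4) shows that the posterior of the conditional class probabilities is uniformly consistent on every compact set where the pooled density is positive.

## APPENDIX

### Proof of Proposition 1

Let $f_0$ have finite entropy, and put $f_T=\min\{T,\max(f_0,1/T)\}$ for $T>1$. As $T\to\infty$,
$$
\int f_T\,d\lambda\to1,\qquad \int f_0\log(f_0/f_T)\,d\lambda\le\int_{f_0>T}f_0\log f_0\,d\lambda\to0 .
$$
Each $f_T$ is the almost everywhere limit of continuous functions with values in $[1/T,T]$. Dominated convergence and normalization therefore give a positive continuous density $f_1$ with $\int f_0\log(f_0/f_1)\,d\lambda<\epsilon/2$. By (2) applied to $f_1$, the event $\{f\ge e^{-\epsilon/2}f_1\}$ has positive prior probability. On this event $\int f_0\log(f_0/f)\,d\lambda<\epsilon$.

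Conversely, if each $K_h$ is bounded then each $f$ is bounded. Since $\log^+f_0\le\log^+(f_0/f)+\log^+\|f\|_\infty$, a finite divergence implies finite entropy. ∎

### Notation

We have $cr^d\le\lambda\{B(x,r)\}\le Cr^d$ for $r$ at most the diameter of $M$. Consequently, for $r>0$ and $s\ge1$, a ball of radius $sr$ contains at most $Cs^d$ points that are $r$-separated.

Suppose that $h\le1$ and $P\{B(y,sh)\}\le H(sh)^d$ for all $s\ge1$. Summing the upper bound of Assumption 2 over shells gives

$$
f(y)\le CH,\qquad \int_{\rho(\mu,y)\ge sh}K_h(x,\mu)P(d\mu)\le CHe^{-cs^2}\quad\{s\ge1,\ \rho(x,y)\le sh/2\}. \tag{A1}
$$

We augment the model with latent locations $\mu_i\sim P$, so that $X_i\sim K_h(\cdot,\mu_i)$, and let $\Pi_n$ also denote the augmented posterior. Given $(P,h)$ and the data, the $\mu_i$ are independent, and $\mu_i\in A$ with probability
$$
a_i(A)=\frac1{f(X_i)}\int_AK_h(X_i,\mu)P(d\mu).
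$$
Let $N_A$ be the number of indices $i\le n$ with $\mu_i\in A$.

Let $\mathcal A_n$ be the family of balls whose centres lie in a fixed maximal $n^{-2}$-separated set and whose radii are multiples of $n^{-2}$. It has at most $Cn^{2d+2}$ members. For every $y$ and $r$, some $A\in\mathcal A_n$ satisfies $B(y,r)\subseteq A\subseteq B(y,r+3n^{-2})$.

Let $F_n$ be the empirical distribution. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$
|F_n(A)-F_0(A)|\le\eta F_0(A)+\frac{C\log n}{\eta n}\qquad(A\in\mathcal A_n,\ 0<\eta\le1). \tag{A2}
$$

Taking $\eta=1$ gives

$$
F_n\{B(y,r)\}\le2F_0\{B(y,2r)\}+Cn^{-1}\log n\qquad(y\in M,\ r\ge3n^{-2}). \tag{A3}
$$

### Lemmas 1–6

In this subsection the hypotheses of Theorem 1 hold and $b$ is fixed. A sequence of events is *negligible* if its posterior probability is $o(n^{-b})$ almost surely. Constants may depend on $b$. The first lemma is the classical argument of Schwartz (1965) and Barron (1988).

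**LEMMA 1.** *Let $Y_n\ge0$ be a function of $P$, $h$, $\mu_1,\ldots,\mu_n$ and $X_1,\ldots,X_n$. If its expectation under the Bayesian model is at most $e^{-cn}$ for large $n$, then almost surely $\int Y_n\,d\Pi_n\le e^{-cn/2}$ for large $n$.*

*Proof.* Put $\Lambda_n=\int\prod_{i\le n}(f/f_0)(X_i)\,d\Pi$. Restrict this integral to the Kullback–Leibler neighbourhood of size $c/8$, which has positive probability by Proposition 1. The strong law, Fubini's theorem and Fatou's lemma show that $\Lambda_n\ge e^{-cn/4}$ eventually. Also, $\mathbb E_{f_0}(\Lambda_n\int Y_n\,d\Pi_n)$ is at most the expectation of $Y_n$ under the Bayesian model. By Markov's inequality and the Borel–Cantelli lemma, $\Lambda_n\int Y_n\,d\Pi_n\le e^{-3cn/4}$ eventually. ∎

**LEMMA 2.** *For every $L>0$, the events $\{nh^d\le L\log n\}$ are negligible.*

*Proof.* Let $k_n$ be the number of distinct latent locations. In the Pólya urn representation, $\mu_i$ is a fresh draw from $P_0$ with probability $\omega/(\omega+i-1)$, independently over $i$. Hence the prior expectation of $z^{k_n}$ is at most $\exp(Cz\log n)$ for $z\ge1$ and $n\ge2$. Taking $z=n^{1/2}$ gives, for any $\delta>0$,
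$$
\Pi(k_n>\delta n/\log n)\le\exp(-\delta n/2+Cn^{1/2}\log n).
$$
By Assumption 2, choose $R$ such that $K_h(\cdot,\mu)$ gives mass at least $3/4$ to $B(\mu,Rh)$ whenever $h\le1$. Consider the event that $h\le1$ and $\rho(X_i,\mu_i)\ge Rh$ for more than $n/2$ indices. By Hoeffding's inequality, its probability under the Bayesian model is at most $e^{-n/8}$. Lemma 1 shows that this event and $\{k_n>\delta n/\log n\}$ are negligible.

Suppose that neither occurs, that $n$ is large and that $nh^d\le L\log n$. Put $r=R(Ln^{-1}\log n)^{1/d}$, and let $\{y_l\}$ be a maximal $r$-separated subset of the latent locations. The balls $B(y_l,2r)$ contain at least half the sample. The balls $B(y_l,4r)$ have bounded overlap, and their union $U$ has volume at most $CR^dL\delta$. Summing (A3) gives
$$
1/2\le CF_0(U)+C\delta .
$$
Since $F_0$ is absolutely continuous, this is impossible for a sufficiently small $\delta$, chosen independently of $n$. ∎

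**LEMMA 3.** *There is a constant $C_1$ such that, for each fixed $\eta\in(0,1/4]$, the following inequalities hold outside negligible events. For all $w\in(0,1/4]$ and all balls $B$ of radius at least $n^{-2}$,*

$$
\sum_{i=1}^n\log\Big\{1+w\,\frac{\inf_{\theta\in B}K_h(X_i,\theta)}{f(X_i)}\Big\}\le\frac{nw}{1-w}+C_1\log n. \tag{A4}
$$

*For all $A\in\mathcal A_n$,*

$$
(1-\eta)^2nP(A)\le\sum_{i=1}^na_i(A)+C_1\eta^{-1}\log n. \tag{A5}
$$

*Proof.* Let $V\sim\mathrm{Be}(1,\omega)$ and $\theta\sim P_0$ be independent of each other and of $(P,h)$. Under the prior, $(1-V)P+V\delta_\theta$ has the same law as $P$ (Sethuraman, 1994). Therefore
$$
W(P,h)=\mathbb E_{V,\theta}\prod_{i=1}^n\Big\{1-V+V\frac{K_h(X_i,\theta)}{f(X_i)}\Big\}
$$
has posterior mean one, and $\{W>n^{b+1}\}$ is negligible.

For $n\ge4$, the event $\{w\le V\le w+1/n,\ \theta\in B\}$ has probability at least $cn^{-1-2d}$. On it, the product is at least
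$$
(1-w-1/n)^n\prod_{i=1}^n\Big\{1+w\,\frac{\inf_{\theta\in B}K_h(X_i,\theta)}{f(X_i)}\Big\}.
$$
Since $-n\log(1-w-1/n)\le nw/(1-w)+2$, the single inequality $W\le n^{b+1}$ implies (A4) for all $w$ and $B$.

For (A5), put $z=(1-\eta)^{-1}$ and $S_A=\sum_ia_i(A)$, and let $T\sim\mathrm{Ga}(n+\omega,1)$ be independent of everything else. Given the latent locations, $h$ and the data, $P$ is a Dirichlet process with parameter $\omega P_0+\sum_i\delta_{\mu_i}$ (Ferguson, 1973). Thus $TP(A)$ is conditionally gamma with shape $\omega P_0(A)+N_A$. Given $(P,h)$ and the data, $N_A$ is a sum of independent indicators with mean $S_A$. As $z-1=\eta z$, each of
$$
e^{\eta TP(A)}z^{-\omega-N_A},\qquad z^{N_A}e^{-\eta zS_A}
$$
has posterior mean at most one. Outside negligible events, both are at most $n^{b+1}|\mathcal A_n|$ for every $A\in\mathcal A_n$. Multiplying them and taking logarithms gives
$$
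(1-\eta)TP(A)\le S_A+C\eta^{-1}\log n .
$$
Finally, $\{T<(1-\eta)n\}$ has exponentially small probability. ∎

Call a configuration $(n,X_1,\ldots,X_n,P,h)$ with $n\ge4$ *$\eta$-regular* if (A2), (A4) and (A5) hold and
$$
h\le\eta,\qquad \log n\le\eta^2nh^d .
$$
Such a configuration has $h\ge1/n$, $n\ge\eta^{-2}$ and $(\eta n)^{-1}\log n\le\eta h^d$. By Lemmas 2 and 3, for each fixed $\eta\le1/4$ the event that $h\le\eta$ but the configuration is not $\eta$-regular is negligible. The remaining lemmas are deterministic.

**LEMMA 4.** *There are constants $C$ and $R_0$, independent of $\eta$, such that every $\eta$-regular configuration has the following properties. For $y\in M$, Borel sets $A\subseteq B(y,2h)$ and $R\ge R_0$,*

$$
\sum_{i:\ \rho(X_i,y)\ge Rh}a_i(A)\le CR^{-2}\{nP(A)+\log n\}. \tag{A6}
$$

*For $y\in M$ and $s\ge1$,*

$$
P\{B(y,sh)\}\le CF_0\{B(y,Csh)\}+C\eta(sh)^d. \tag{A7}
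$$

*Proof.* We may assume that $P(A)>0$. For $R\ge4$ and $x$ in the shell $Rh\le\rho(x,y)<2Rh$, Assumption 2 gives
$$
\int_AK_h(x,\mu)P(d\mu)\le CP(A)h^{-d}e^{-c_2R^2}
$$
for some $c_2>0$. Choose $\kappa\in(0,1)$ so small that $K_h(x,\theta)\ge ch^{-d}e^{-c_2R^2/2}$ whenever $\rho(x,\theta)\le2\kappa Rh$. This choice does not depend on $R$.

Take $R\ge\max(4,1/\kappa)$ and cover the shell by at most $C\kappa^{-d}$ balls of radius $\kappa Rh$. Let $B$ be one of them, and put $w=P(A)/4$. If $X_i$ lies in both $B$ and the shell, then
$$
w\,\frac{\inf_{\theta\in B}K_h(X_i,\theta)}{f(X_i)}\ge ce^{c_2R^2/2}a_i(A).
$$
By concavity, $\log(1+ta)\ge a\log(1+t)$ for $a\in[0,1]$ and $t\ge0$. The $i$th term of (A4) is therefore at least $cR^2a_i(A)$ once $R$ exceeds a constant $R_0$. It follows that the sum of $a_i(A)$ over the shell is at most $CR^{-2}\{nP(A)+\log n\}$. Summing over the shells for $R,2R,4R,\ldots$ proves (A6).

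Next choose $A\in\mathcal A_n$ with $B(y,h)\subseteq A\subseteq B(y,2h)$. By (A5) and (A6),
$$
\tfrac9{16}P(A)\le F_n\{B(y,Rh)\}+CR^{-2}P(A)+C\eta h^d .
$$
Fix $R\ge R_0$ with $CR^{-2}\le1/4$. Then (A3) gives (A7) for $s=1$. For general $s$, sum this bound over a maximal $h$-separated subset of $B(y,sh)$. The subset has at most $Cs^d$ points, and the balls of radius $Ch$ around them have bounded overlap. ∎

Let $\varphi$ be the standard normal density on $\mathbb R^d$.

**LEMMA 5.** *Let $Q$ be a nonzero measure on $\mathbb R^d$ whose masses on unit balls are uniformly bounded. Put $q=\varphi*Q$ and $D=\varphi*(1/q)$. If $D\le1$ everywhere and $D=1$ almost everywhere with respect to $Q$, then $q\equiv1$.*

*Proof.* The function $q$ and each of its derivatives are bounded. We first show that $q$ is bounded below. Since $D(v)\le1$, the unit ball around any $v$ contains a point at which $q\ge c$. For a large fixed $s$, the mass of $Q$ at distance more than $s$ from $v$ contributes at most $c/2$ to that value. Hence the ball of radius $s$ around $v$ has $Q$-mass bounded below uniformly in $v$, and $\inf q>0$.

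Let $\nu(dv)=Q(dv)-dv$ and $g=q-1=\varphi*\nu$. Then $1-D=\varphi*(g/q)$. For $R\ge1$, let $\chi(u)=(1+|u|^2/R^2)^{-d}$. The hypotheses and Fubini's theorem give

$$
\int\frac gq\,\{\varphi*(\chi\nu)\}\,du=\int\chi(1-D)\,d\nu=-\int\chi(1-D)\,dv\le0. \tag{A8}
$$

With constants independent of $R$,
$$
\int\chi\,du=CR^d,\qquad|\partial^\beta\chi|\le C_\beta R^{-|\beta|}\chi,\qquad\chi(v)\le C\chi(u)(1+|u-v|^2)^d .
$$
In $\int\varphi(u-v)\chi(v)\nu(dv)$, expand $\chi(v)$ about $u$ to order $d$. A polynomial of degree at most $d$ times $\varphi$ is a linear combination of derivatives of $\varphi$ of order at most $d$. Hence

$$
|\varphi*(\chi\nu)-\chi g|\le CR^{-1}\chi\sum_{|\beta|\le d}|\partial^\beta g|+CR^{-d-1}\chi. \tag{A9}
$$

Put $I_j=\sum_{|\beta|\le j}\int\chi(\partial^\beta g)^2\,du$, so that $I_j\le C_jR^d$. As $q$ is bounded above and below, (A8) and (A9) imply

$$
I_0\le CR^{-1}(I_d+1). \tag{A10}
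$$

Suppose that $g\not\equiv0$, so that every $I_j$ is positive. One integration by parts, the bound $|\nabla\chi|\le C\chi$ and the Cauchy–Schwarz inequality give $I_j\le C_j(I_{j-1}I_{j+1})^{1/2}$ for $j\ge1$. Let $N=2d^2$. For a large constant $C$, the sequence $\log I_j+Cj^2$, $0\le j\le N$, is then convex. Therefore
$$
I_d\le CI_0^{1-d/N}I_N^{d/N}\le C(1+I_0)R^{1/2}.
$$
Substitution in (A10) gives $I_0\le CR^{-1/2}(1+I_0)$, so $I_0\to0$ as $R\to\infty$. This is a contradiction, because $I_0$ is positive and increases with $R$. ∎

Define the maximal function $f_0^*(m)=\sup_{r>0}r^{-d}F_0\{B(m,r)\}$. By (3), it is bounded on $E$. By (A7), every $\eta$-regular configuration satisfies

$$
P\{B(m,sh)\}\le C\{1+f_0^*(m)\}(sh)^d\qquad(m\in M,\ s\ge1). \tag{A11}
$$

**LEMMA 6.** *For every $\epsilon>0$ there is an $\eta\in(0,1/4]$ such that every $\eta$-regular configuration has $\sup_E|f-f_0|\le\epsilon$.*

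*Proof.* Otherwise there are $\eta_j\to0$, $\eta_j$-regular configurations with parameters $(n_j,P_j,h_j)$ and densities $f_j$, and points $m_j\in E$ with $|f_j(m_j)-f_0(m_j)|>\epsilon$. Passing to a subsequence, assume that $f_0(m_j)\to\gamma\ge0$. We have $h_j\to0$ and $n_j^{-2}/h_j\to0$.

*Step 1: rescaling.* Identify the tangent space at $m_j$ isometrically with $\mathbb R^d$. Put $\Phi_j(u)=\exp_{m_j}(h_ju)$ for $h_j|u|$ less than the injectivity radius. Since $M$ is compact, the following limits hold locally uniformly:
$$
h_j^{-1}\rho\{\Phi_j(u),\Phi_j(v)\}\to|u-v|,\qquad h_j^dK_{h_j}\{\Phi_j(u),\Phi_j(v)\}\to\varphi(u-v).
$$
The density of the pullback of $h_j^{-d}\lambda$ also tends to one locally uniformly. By (3), $h_j^{-d}F_0\{\Phi_j(U)\}\to\gamma|U|$ for every bounded Borel set $U$, where $|U|$ is its Lebesgue measure.

Let $G_j$ and $Q_j$ be the pullbacks of $h_j^{-d}F_{n_j}$ and $h_j^{-d}P_j$. The image of a Euclidean ball $U$ can be approximated from inside and outside by members of $\mathcal A_{n_j}$, with errors $o(h_j)$ in the radius. Thus (A2), with $\eta=\eta_j$, gives $G_j(U)\to\gamma|U|$. Hence $G_j$ converges vaguely to $\gamma$ times Lebesgue measure.

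By (A11), a subsequence of $Q_j$ converges vaguely to a measure $Q$. Applying (A7) at $y=\Phi_j(v)$ shows that $Q$ gives mass at most $C\gamma$ to every unit ball. By (A1) and (A11), the contribution of distant locations to $f_j\circ\Phi_j$ is uniformly small. Therefore
$$
f_j\circ\Phi_j\to q=\varphi*Q\quad\text{locally uniformly},
$$
and $|q(0)-\gamma|\ge\epsilon$. If $\gamma=0$, then $Q=0$, a contradiction. Assume that $\gamma>0$.

*Step 2: the limit of (A4).* Fix $v\in\mathbb R^d$ and $t,\delta,R>0$. Apply (A4) with $w=th_j^d$ and $B=B\{\Phi_j(v),n_j^{-2}\}$. Keep only the observations in $B(m_j,Rh_j)$, and replace $f_j$ by $f_j+\delta$. Dividing by $n_jh_j^d$ and letting $j\to\infty$ gives
$$
\gamma\int_{|u|<R}\log\Big\{1+\frac{t\varphi(u-v)}{q(u)+\delta}\Big\}\,du\le t .
$$
Divide by $t$, and let $t\downarrow0$, $\delta\downarrow0$ and $R\uparrow\infty$ in turn. By monotone convergence,
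$$
D(v):=\gamma\int\frac{\varphi(u-v)}{q(u)}\,du\le1 .
$$
In particular $Q\ne0$, so $q$ is everywhere positive.

*Step 3: the limit of (A5).* Let $U$ be a Euclidean ball with centre $v$, radius $r\le1$ and $Q(\partial U)=0$. Choose $A_j\in\mathcal A_{n_j}$ between the balls with centre $\Phi_j(v)$ and radii $rh_j$ and $rh_j+3n_j^{-2}$. Then $h_j^{-d}P_j(A_j)\to Q(U)$. For an observation at $\Phi_j(u)$, the quantity $a_i(A_j)$ converges, locally uniformly in $u$, to
$$
\frac1{q(u)}\int_U\varphi(u-v')\,Q(dv').
$$
Divide (A5) by $n_jh_j^d$. Use the preceding limit for observations within $Rh_j$ of $\Phi_j(v)$, and use (A6) for the others. This gives
$$
Q(U)\le\int_UD\,dQ+CR^{-2}Q(U)\qquad(R\ge R_0).
$$
Letting $R\to\infty$ and using $D\le1$, we find that $D=1$ almost everywhere on $U$ with respect to $Q$. Countably many such balls cover $\mathbb R^d$.

Lemma 5, applied to $Q/\gamma$, now gives $q\equiv\gamma$. This contradicts $|q(0)-\gamma|\ge\epsilon$. ∎

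### Proof of Theorem 1

Take $\eta$ from Lemma 6. By Lemmas 2, 3 and 6, the events $\{h\le\eta,\ \sup_E|f-f_0|>\epsilon\}$ are negligible.

It remains to treat $h>\eta$. For $r>0$, let $\tau_m$ be the probability density proportional to $\{r-\rho(\cdot,m)\}_+$. For small $r$ it is bounded by $Cr^{-d}$. By (3) and the equicontinuity in Assumption 1, we can fix $r$ such that
$$
\Big|f_0(m)-\int\tau_mf_0\,d\lambda\Big|\le\frac\epsilon4,\qquad\Big|f(m)-\int\tau_mf\,d\lambda\Big|\le\frac\epsilon4
$$
for all $m\in E$, all $P$ and all $h>\eta$.

For continuous $\tau$ and $\delta>0$, Hoeffding's inequality shows that $\{|\int\tau\,dF_n-\int\tau f\,d\lambda|>\delta\}$ has exponentially small probability under the Bayesian model. By Lemma 1 and the strong law, $\{|\int\tau(f-f_0)\,d\lambda|>2\delta\}$ is negligible. The family $\{\tau_m:m\in M\}$ is compact in the supremum norm. A finite net therefore shows that
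$$
\Big\{\sup_{m\in M}\Big|\int\tau_m(f-f_0)\,d\lambda\Big|>\epsilon/2\Big\}
$$
is negligible. Hence so is $\{h>\eta,\ \sup_E|f-f_0|>\epsilon\}$.

A continuous density has finite entropy, and $M$ is a uniform Lebesgue set for it. This gives (4). ∎

### Proof of Corollary 1

In both cases $f_0$ has finite entropy. For $h>1/4$, the densities $f$ are equicontinuous and hence uniformly bounded. For $1/4$-regular configurations, (A1) and (A11) apply. Thus, outside negligible events, $f\le C(1+f_0^*)$ on $M$.

The Hardy–Littlewood maximal inequality gives $f_0^*\in L^p$ when $p>1$, and its $L\log L$ form gives $f_0^*\in L^1$ when $f_0$ has finite entropy. By the Lebesgue differentiation theorem and Egorov's theorem along dyadic radii, there are uniform Lebesgue sets $E$ with $\lambda(M\setminus E)$ arbitrarily small. Choose $E$ so that the $L^p$ norm of $C(1+f_0^*)+f_0$ on $M\setminus E$ is less than $\epsilon/2$. Theorem 1 controls the norm of $f-f_0$ on $E$. ∎

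### Proof of Theorem 2

Fix $H>1$. Let $\mathcal H=\{(P,h):H^{-1}\le f\le H\}$ and $u_n(f_0)=\mathbb E_{f_0}\Pi_n(\mathcal H)$. The map $u_n$ is continuous on $\mathcal C$, because it is the expectation of a fixed bounded function of the sample. Hence
$$
O_{H,l}=\bigcup_{n\ge l}\{f_0\in\mathcal C:u_n(f_0)<1/l\}
$$
is open. The space $\mathcal C$ is open in the complete metric space of continuous densities, so it is a Baire space. It suffices to prove that each $O_{H,l}$ is dense, and then to intersect over integers $H\ge2$ and $l\ge1$.

Fix $f_*\in\mathcal C$ and $0<\epsilon<\min f_*/2$. For small $r$ we construct $f_r\in\mathcal C$ within $\epsilon$ of $f_*$, and sample sizes $n=n(r)\to\infty$, such that $u_n(f_r)\to0$ as $r\to0$.

We use two estimates. First, there is a function $e(t)\to0$ as $t\to0$ such that, if $h\le t\le1$ and $\rho(x,x')+\rho(\mu,\mu')\le th$,

$$
|K_h(x,\mu)-K_h(x',\mu')|\le e(t)h^{-d}\exp\{-c\rho^2(x,\mu)/h^2\}. \tag{A12}
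$$

Indeed, Assumption 3 bounds the difference by $o(1)h^{-d}$ as $t\to0$, and Assumption 2 gives a Gaussian bound. Their geometric mean is (A12). Second, on $\mathcal H\cap\{h\le1\}$ we have $H\ge f(y)\ge ch^{-d}P\{B(y,h)\}$. A covering argument gives

$$
P\{B(y,sh)\}\le CH(sh)^d\qquad(y\in M,\ s\ge1). \tag{A13}
$$

*Step 1: the perturbation.* Choose at least $cr^{-d}$ disjoint balls $B_l=B(y_l,r)$, and points $y_l'$ with $\rho(y_l,y_l')=r/2$. The functions $\{1-4\rho(\cdot,y_l)/r\}_+$ and $\{1-4\rho(\cdot,y_l')/r\}_+$ are positive on disjoint subsets of $B_l$. Scale down the one with the larger integral until the integrals agree, take their difference, and sum over $l$.

The resulting function $\psi$ is bounded by one, has Lipschitz constant at most $C/r$, and integrates to zero over each $B_l$. Also $\int\psi^2\,d\lambda\ge c_0$, with $c_0>0$ independent of $r$. Put $f_r=f_*+\epsilon\psi$, and let $F_r$ be its distribution. For any continuous $g$,

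$$
\Big|\int\psi g\,d\lambda\Big|\le\lambda(M)\max_l\sup_{x,x'\in B_l}|g(x)-g(x')|. \tag{A14}
$$

In particular, $\int\psi f_r\,d\lambda\ge3\epsilon c_0/4$ for small $r$. Put $\xi=\epsilon^2c_0^2/32$.

*Step 2: prior mass.* We claim that there is a constant $C_2$ such that, for small $r$,

$$
\Pi(f\ge e^{-\xi/4}f_r\text{ on }M)\ge\exp(-C_2r^{-d}). \tag{A15}
$$

For $\kappa\in(0,1)$, partition $M$ into the Voronoi cells $A_1,\ldots,A_N$ of a maximal $(\kappa^2r/2)$-separated set. The cells have diameter at most $\kappa^2r$, and $N\le C(\kappa^2r)^{-d}$. The numbers $NP_0(A_l)$ and $NF_r(A_l)$ lie in a fixed compact subinterval of $(0,\infty)$. Suppose that

$$
\kappa r\le h\le2\kappa r,\qquad(1+\kappa)^{-1}\le P(A_l)/F_r(A_l)\le1+\kappa\quad(l\le N). \tag{A16}
$$

Redistribute the mass of $P$ within each cell in proportion to $F_r$. By (A12), this changes $f$ by at most $Ce(\kappa)$. Replacing the cell masses by $F_r(A_l)$ changes it by at most a further $C\kappa$. Finally, (b), Assumption 2 and the Lipschitz bound on $\psi$ give $\|f_{F_r,h}-f_r\|_\infty\le C\kappa+o(1)$ as $r\to0$. Since $f_r\ge\min f_*/2$, we can fix $\kappa$ so that (A16) implies $f\ge e^{-\xi/4}f_r$ for small $r$.

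We use the following representation (Pitman & Yor, 1997). Let $Z$ be the completely random measure with $\mathbb Ee^{-tZ(A)}=\exp\{-t^\alpha P_0(A)\}$. Then $P$ has the law of $Z/Z(M)$ after the law of $Z$ is tilted by a density proportional to $Z(M)^{-\omega}$.

Before tilting, the variables $N^{1/\alpha}Z(A_l)$ are independent. Each is $\{NP_0(A_l)\}^{1/\alpha}$ times a positive stable variable, whose density is continuous and positive on $(0,\infty)$. Hence the event
$$
NF_r(A_l)\le N^{1/\alpha}Z(A_l)\le(1+\kappa)NF_r(A_l)\quad(l\le N)
$$
has probability at least $c^N$. It implies the condition on $P$ in (A16). It also implies that $Z(M)/N^{1-1/\alpha}\in[1,2]$, so the tilting density is at least $cN^{-C}$ on this event. Together with the assumption on the prior of $h$, this proves (A15).

Set $n=\lceil4C_2\xi^{-1}r^{-d}\rceil$. By (A15), for every sample,

$$
\int\prod_{i=1}^n(f/f_r)(X_i)\,d\Pi\ge e^{-\xi n/2}. \tag{A17}
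$$

*Step 3: large bandwidths.* On $\mathcal H\cap\{2r/t\le h\le t\}$, inequalities (A12)–(A14) give $|\int\psi f\,d\lambda|\le CHe(t)$. Fix $t\in(0,1)$ so that this is at most $\epsilon c_0/4$, and put $r'=2r/t$. For $h>t$, the same bound $\epsilon c_0/4$ holds when $r$ is small, by equicontinuity and (A14).

Let $\Omega=\{n^{-1}\sum_i\psi(X_i)>\epsilon c_0/2\}$. By Hoeffding's inequality, $\Omega^c$ has probability at most $e^{-\xi n}$ under $f_r$. Likewise, $\Omega$ has probability at most $e^{-\xi n}$ under every $f_{P,h}$ with $(P,h)\in\mathcal H$ and $h\ge r'$. Fubini's theorem and (A17) give
$$
\mathbb E_{f_r}\Pi_n(\mathcal H,\ h\ge r')\le e^{-\xi n}+e^{-\xi n/2}\to0 .
$$

*Step 4: small bandwidths.* Fix an integer $\ell$. There are at least $cn$ balls $B_l$, each with $F_r$-probability between $c/n$ and $C/n$. For small $r$, each contains at least $\ell$ observations with probability at least some $c_\ell>0$. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). The probability that no ball contains $\ell$ observations is therefore at most $(1-c_\ell)^{cn}$, which tends to zero.

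Condition on a sample for which some $B_l$ contains at least $\ell$ observations. By (A1), (A13) and $f\ge1/H$, there is an $s\ge1$, independent of $r$ and $\ell$, such that $a_i\{B(X_i,sh)\}\ge1/2$ for all $i$ on $\mathcal H\cap\{h<r'\}$. Put $A=B(y_l,r+sr')$, a set determined by the sample. Hoeffding's inequality, conditionally on $(P,h)$, gives
$$
\Pi_n(\mathcal H,\ h<r',\ N_A<\ell/4)\le e^{-\ell/8}.
$$

Now condition on $h$ and the latent locations, and suppose that the locations take $J$ distinct values with multiplicities $n_1,\ldots,n_J$. By Pitman (1996, Corollary 20), the masses of $P$ at these values, together with the remaining mass, have the Dirichlet distribution with parameters $(n_1-\alpha,\ldots,n_J-\alpha,\omega+J\alpha)$. If $N_A\ge\ell/4$, then $P(A)$ is therefore at least a $\mathrm{Be}(\zeta,n+\omega-\zeta)$ variable, where $\zeta\ge(1-\alpha)\ell/4$. By Chebyshev's inequality, that variable is below $\zeta/\{2(n+\omega)\}$ with probability at most $4/\zeta$.

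On $\mathcal H\cap\{h<r'\}$, however, (A13) gives $P(A)\le C_3/(n+\omega)$, with $C_3$ independent of $r$ and $\ell$. Thus, for $\ell>8C_3/(1-\alpha)$,
$$
\limsup_{r\to0}\mathbb E_{f_r}\Pi_n(\mathcal H,\ h<r')\le e^{-\ell/8}+\frac{16}{(1-\alpha)\ell}.
$$
Letting $\ell\to\infty$ and using Step 3 shows that $u_n(f_r)\to0$. ∎

### Proof of Proposition 2

With $\sigma=2h^2$, expression (5) becomes
$$
K_h(x,\mu)=(2\pi h^2)^{-d/2}\,c_1(2h^2)^{-1}\exp\{-\sin^2\rho(x,\mu)/(2h^2)\}.
$$
The function $c_1$ is positive and continuous, and tends to one at zero. Since $2\rho/\pi\le\sin\rho\le\rho$ on $[0,\pi/2]$, Assumption 2 holds.

For fixed $R$, the convergence in Assumption 3 is uniform on $\{\rho\le Rh\}$, because $\sin\rho/\rho\to1$. On $\{\rho>Rh\}$, both terms are at most $Ce^{-cR^2}$. Hence Assumption 3 holds.

Finally, the kernel is $\exp(-\sigma^{-1}\sin^2\rho)$ divided by its integral. It extends continuously to $\sigma^{-1}=0$, and so is uniformly continuous in $(x,\mu,\sigma^{-1})$ on $M\times M\times[0,(2h_0^2)^{-1}]$. This gives Assumption 1. ∎

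### Proof of Corollary 2

A complex Watson density is bounded above and away from zero, so Assumption 4 holds. By Assumptions 1 and 2, $\|f\|_\infty\le C(1+h^{-d})$. Hence, for any $\epsilon>0$,
$$
\int\|f-f_0\|_\infty\,d\Pi_n\le\epsilon+Cn^d\,\Pi_n(\|f-f_0\|_\infty>\epsilon)+C\int h^{-d}1(h<1/n)\,d\Pi_n .
$$
The second term tends to zero almost surely by Theorem 1 with $b=d$. Under the gamma prior, $h^{-d}1(h<1/n)$ has expectation at most $e^{-cn^2}$ for large $n$. The third term therefore tends to zero almost surely by Lemma 1.

For small $r$, the gamma prior gives $\Pi(r\le h\le2r)\ge\exp(-Cr^{-2})$. Since $d\ge2$, the hypotheses of Theorem 2 hold for every positive discount. ∎
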